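# Separating the Alternating Direction Splittings for Block-Angular Optimization under Fixed Diagonal Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** De Leone, Meyer and Kontogiorgis derived three alternating direction splittings for block-angular problems, (**ARP**), (**RP**) and (**AP**), and compared them by experiment. We compare their worst-case iteration counts when each is given its best fixed diagonal penalty. We construct two-commodity flow problems with $O(n)$ arcs and $O(n)$-bit capacities on which (**ARP**) reaches accuracy $\epsilon$ in $O(n^3(n+\log\frac1\epsilon))$ iterations from every block-feasible flow with zero multipliers. For every fixed diagonal penalty, (**RP**) and (**AP**) need $\Omega(2^{n/2})$ iterations from one of two such flows. Measured by the number of iterations that halves the distance to the solution set from all nearby starts, these are the only superpolynomial gaps on multicommodity problems with linear or convex quadratic costs. In particular, if (**AP**) needs $T$ iterations on a problem with $K$ commodities, then (**RP**) needs $O(KT^2)$, and a family with quadratic costs attains this order.

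## 1 Introduction

De Leone, Meyer and Kontogiorgis [4] specialized the method of alternating directions (ADI, now usually called ADMM) to block-angular problems in three ways. Proximal terms are placed on the activities in (**AP**), on the resources in (**RP**), and on both in (**ARP**). On their multicommodity test problems (**AP**) was fastest. (**ARP**) was slowest, owing to its larger subproblems.

We ask how far apart the iteration counts can be once the diagonal penalties have been optimized. Let $\tau$ be the number of iterations that halves the distance to the solution set from every nearby start, for the best fixed penalty (Definition 3.2). For problems with $K$ commodities and linear or convex quadratic costs we prove the following.

- $\tau_{\rm RP}$ and $\tau_{\rm AP}$ can be exponential in the number of arcs while $\tau_{\rm ARP}$ is polynomial, even for $K=2$ and zero costs.
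- The other four comparisons are always polynomial, since $\tau_{\rm RP},\tau_{\rm ARP}=O(K\tau_{\rm AP}^2)$ and $\tau_{\rm AP}=O(\tau_{\rm RP}^2)$.
- The bound $\tau_{\rm RP}=O(K\tau_{\rm AP}^2)$ is sharp in $K$ and $\tau_{\rm AP}$ simultaneously.

The closest earlier comparison is [4, section 4.2.4]. There (**RP**) is recovered from (**ARP**) by dropping the activity terms and moving the resource inequality from the blocks to the coordination step. Our first example shows that the location of this inequality can matter exponentially. Yan and Yin [20] identify formulations of ADMM that generate equivalent iterates. For a given splitting, local rates are studied in [2], [12], the choice of metric in [8], and slow regions in [11]. We know of no earlier bounds between the three splittings after optimization over their penalties.

Several of our tools are known. Error bounds characterize linear convergence [14], and the resulting iteration count may be linear or quadratic in the error constant [1]. Two commodities can encode multiplication by two, as in the reductions of [10] and [5]. Active constraints favor large penalties and inactive ones small penalties [18]. Componentwise perturbations, which are unaffected by diagonal scaling, go back to [15]. The square-root gain in section 5.3 is an instance of hypocoercivity [19]. It resembles the gain from lifting a Markov chain [3], an analogy that was used in [7] to compare ADMM with gradient descent.

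Section 2 states the problem, and section 3 describes the splittings and the measure of their speed. The exponential separation is proved in section 4, and the polynomial bounds in section 5. Section 6 treats varying penalties and general coupling matrices.

Our notation is as follows. Superscript $t$ counts iterations and subscript $i$ counts blocks. We write $\|x\|_\Lambda^2=x^T\Lambda x$, and $\mathbf 1$ is the vector of ones. Minima and absolute values of vectors are componentwise, and $a\perp b$ means $a^Tb=0$. The constants $c$, $C$ and those in $O(\cdot)$ and $\Theta(\cdot)$ are positive and absolute.

## 2 The block-angular problem

The convex block-angular problem (**CBA**) is
$$
\min\ \sum_{i=1}^K f_i(x_i)\quad\text{subject to}\quad x_i\in\mathcal B_i,\qquad Dx:=\sum_{i=1}^K D_ix_i\le d,
$$
where each $f_i$ is finite and convex, and $\mathcal B_i=\{x_i\mid A_ix_i=b_i,\ 0\le x_i\le u_i\}$. Throughout, *the problem is feasible, each $\mathcal B_i$ is bounded, and $D$ has no zero row.* We call $x$ *block-feasible* if $x_i\in\mathcal B_i$ for all $i$. The problem is (**LQ**) if each $f_i$ is linear or convex quadratic.

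Let $h_i$ equal $f_i$ on $\mathcal B_i$ and $+\infty$ elsewhere. A *KKT pair* $(x^*,\mu^*)$ satisfies
$$
-D_i^T\mu^*\in\partial h_i(x_i^*)\ \text{ for all } i,\qquad 0\le\mu^*\perp d-Dx^*\ge0 .
$$
Such pairs exist, and they form the product of the primal and dual solution sets.

In a multicommodity problem (**MC**), each $A_i$ is a node-arc incidence matrix, and each $D_i$ is a 0–1 matrix with at most one 1 in every row and column. A coupling row thus represents one shared arc, and its entry of $d$ is the capacity of that arc.

## 3 The method of Alternating Directions

### 3.1 The three splittings

Each splitting minimizes a closed convex function $\Psi$ over a polyhedron $Z$ by the iteration
$$
\begin{aligned}
a^{t+1}&=\operatorname{argmin}_a\ \Psi(a)+p^{tT}a+\tfrac12\|a-z^t\|_\Lambda^2,\\
z^{t+1}&=\Pi_Z(a^{t+1}+\Lambda^{-1}p^t),\\
p^{t+1}&=p^t+\Lambda(a^{t+1}-z^{t+1}),
\end{aligned}\tag{1}
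$$
where $\Pi_Z$ is the projection in $\|\cdot\|_\Lambda$. The choices of [4] are listed below, with $h=\sum_i h_i$. A *penalty* always means a choice of the positive diagonal matrices $\Lambda_i$ and $L$.

| | (**AP**) | (**RP**) | (**ARP**) |
|---|---|---|---|
| $a$ | $x$ | $(D_ix_i)_i$ | $(x,(\tilde d_i)_i)$ |
| $\Psi(a)$ | $h(x)$ | least $h(x)$ with this $a$ | $h(x)$ if all $D_ix_i\le\tilde d_i$, else $+\infty$ |
| $z$ | $y$ | $(d_i)_i$ | $(y,(d_i)_i)$ |
| $Z$ | $Dy\le d$ | $\sum_i d_i\le d$ | $\sum_i d_i=d$ |
| blocks of $\Lambda$ | $\Lambda_1,\dots,\Lambda_K$ | $L,\dots,L$ | $\Lambda_1,\dots,\Lambda_K,L,\dots,L$ |
| $p$ | $D^T\mu$ | $(\mu,\dots,\mu)$ | $(0,\mu,\dots,\mu)$ |

A *state* is a pair $(z,p)$ with $z\in Z$ and $p$ normal to $Z$ at $z$. Every iteration produces a state. In a state, $p$ has the form in the last row of the table. The vector $\mu$ is unrestricted for (**ARP**). For the other two splittings it is non-negative and complementary to the slack in $Z$.

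To *start from* a block-feasible $x^0$ means to take $p^0=0$ and $z^0=\Pi_Za^0$, where $a^0$ is formed from $x^0$ as in the table, with $\tilde d_i=D_ix_i^0$.

States correspond one-to-one to vectors $v=z+\Lambda^{-1}p$, and (1) becomes
$$
v^{t+1}=\Phi(v^t)=v^t+a^{t+1}-z^t.
$$
This is the Douglas–Rachford map, which is firmly nonexpansive in $\|\cdot\|_\Lambda$ [13], [6]. Hence $\{v^t\}$ converges to a fixed point, and the *residual* $r(v)=\|\Phi(v)-v\|_\Lambda$ satisfies
$$
r(\Phi(v))\le r(v),\qquad \|\Phi(v)-v^*\|_\Lambda^2\le\|v-v^*\|_\Lambda^2-r(v)^2\tag{2}
$$
for every fixed point $v^*$. By monotonicity of the normal cone, any two states satisfy
$$
\|z-z'\|_\Lambda^2+\|p-p'\|_{\Lambda^{-1}}^2\le\|v-v'\|_\Lambda^2.\tag{3}
$$

Consider one step from a state. Let $e=x-y$ be the activity part of $a-z$, and let $(\rho_i)_i$ be its resource part. We put $e=0$ for (**RP**) and $\rho_i=0$ for (**AP**). Then
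$$
-D_i^T(\mu+L\rho_i)-\Lambda_ie_i\in\partial h_i(x_i),\qquad r^2=\sum_i\big(\|e_i\|_{\Lambda_i}^2+\|\rho_i\|_L^2\big).\tag{4}
$$
For (**RP**) we also have $D_ix_i=d_i+\rho_i$. For (**ARP**) we have instead
$$
D_ix_i+\sigma_i=d_i+\rho_i,\qquad 0\le\sigma_i\perp\mu+L\rho_i\ge0.\tag{5}
$$
Put $\mu'=\min_i(\mu+L\rho_i)$ and $\sigma=\sum_i\sigma_i$ for (**ARP**). Put $\mu'=\mu$ and $\sigma=d-\sum_id_i$ for (**RP**). In both cases
$$
Dx=d-\sigma+\sum_i\rho_i,\qquad 0\le\mu'\perp\sigma\ge0,\qquad\|\mu'-\mu\|_{L^{-1}}\le r.\tag{6}
$$

Setting $r=0$ shows that the fixed points are given by the KKT pairs, with $y=x^*$ and $\mu=\mu^*$. For (**RP**) the allocations are $d_i=D_ix_i^*$. For (**ARP**) they are *any* $d_i\ge D_ix_i^*$ with sum $d$.

### 3.2 Residuals and halving times

The first lemma lets us estimate the residual of one splitting from a step of another.

**Lemma 3.1 (Residual estimate)** *Let $(z,p)$ be a state and let $-q\in\partial\Psi(a')$. Put $\alpha=a'-z$ and $\beta=\Lambda^{-1}(q-p)$. Then*
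$$
r(v)\le\tfrac12\|\alpha+\beta\|_\Lambda+\tfrac12\|\alpha-\beta\|_\Lambda\le\|\alpha\|_\Lambda+\|\beta\|_\Lambda .
$$

*Proof.* Let $s=\Phi(v)-v$, so that $-p-\Lambda s\in\partial\Psi(z+s)$. Monotonicity gives $(s-\alpha)^T\Lambda(\beta-s)\ge0$. Thus $s$ lies in the ball with diameter $[\alpha,\beta]$. ∎

Let $\operatorname{dist}(v)$ be the distance in $\|\cdot\|_\Lambda$ from $v$ to the set of fixed points.

**Definition 3.2** *The* HALVING TIME *$T(\Lambda,R)$ is the least $t\ge1$ such that $\operatorname{dist}(\Phi^t(v))\le\frac12\operatorname{dist}(v)$ whenever $\operatorname{dist}(v)\le R$. It is $\infty$ if there is no such $t$. For a splitting $S$, we let $\tau_S$ be the minimum of $T(\Lambda,R)$ over all its penalties and all $R>0$.*

**Lemma 3.3 (Error bounds)** *For $\kappa\ge1$ consider the condition*
$$
\min\{\operatorname{dist}(v),R\}\le\kappa\,r(v)\quad\text{for all }v.\tag{7}
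$$
*(i) If $T=T(\Lambda,R)$ is finite, then (7) holds with $\kappa=3T$.*
*(ii) If (7) holds, then $T(\Lambda,R)\le3\kappa^2$.*

*Proof.* (i) By (2), $T$ steps move $v$ by at most $Tr(v)$. Hence $\operatorname{dist}(v)\le2Tr(v)$ if $\operatorname{dist}(v)\le R$. Otherwise let $v'$ be the first iterate with $\operatorname{dist}(v')\le R$. Then $R-r(v)\le\operatorname{dist}(v')\le2Tr(v)$.

(ii) Within distance $R$, each step multiplies $\operatorname{dist}^2$ by at most $1-\kappa^{-2}$, by (2). Thus $\lceil\kappa^2\ln4\rceil\le3\kappa^2$ steps suffice. ∎

**Lemma 3.4 (Two subspaces)** *Suppose that $\Phi$ has a single fixed point. Suppose that near this point, after translation to the origin, (1) is the iteration for the indicator function of a subspace $V$ and a subspace $Z$. If some nonzero $a\in V$ is within $\epsilon\|a\|_\Lambda$ of $Z$, where $0<\epsilon\le\frac12$, then $T(\Lambda,R)\ge1/(2\epsilon^2)$ for all $R$.*

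*Proof.* Scale $a$ to be small and take $v=\Pi_Za$. Then $\|v\|_\Lambda^2\ge\frac34\|a\|_\Lambda^2$, and $r(v)\le\epsilon\|a\|_\Lambda$ by Lemma 3.1. The map $2\Phi-I$ is a product of two reflections, so the second relation in (2) is an equality. Halving in $t$ steps therefore requires $t\epsilon^2\ge\frac9{16}$. ∎

## 4 An exponential separation

### 4.1 Construction

Fix an odd $n$, and let $s_j=2^{j+2}$. The problem has zero costs and consists of components $0,\dots,n+1$. The odd components form the network of commodity 1, and the even ones that of commodity 2. Component $j\le n$ ships $s_j$ units from its source to its sink, and component $n+1$ ships $s_n$ units.

- Component 0 has an arc with flow $g_0$, in parallel with a two-arc path with flow $s_0-g_0$.
- Component $j$, for $1\le j<n$, has two parallel arcs with flows $g_j'$ and $g_j''$, whose sum we call $g_j$. In parallel with them is a two-arc path with flow $s_j-g_j$.
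- Component $n$ has two arcs from the source to a middle node, with flows $g_n'$ and $g_n''$ of sum $g_n$. An arc from the sink back to the middle node has flow $w$ and upper bound 1. An arc from the middle node to the sink carries $g_n+w$, and an arc from the source to the sink carries $s_n-g_n$.
- Component $n+1$ has two parallel arcs with flows $g_{n+1}$ and $s_n-g_{n+1}$.

For $j=1,\dots,n$, the two path arcs of component $j-1$ appear in the *chain rows*
$$
g_j'+(s_{j-1}-g_{j-1})\le s_{j-1},\qquad g_j''+(s_{j-1}-g_{j-1})\le s_{j-1}.
$$
There are three more coupling rows:
$$
\begin{aligned}
&\text{(E)}&w+g_0&\le2,\\
&\text{(F)}&(g_n+w)+(s_n-g_{n+1})&\le s_n,\\
&\text{(G)}&(s_n-g_n)+g_{n+1}&\le s_n .
\end{aligned}
$$
Each of the $2n+3$ rows contains one arc of each commodity, and each arc lies in one row. So this is an (**MC**) problem.

The chain rows imply $g_j\le2g_{j-1}$, and the sum of (F) and (G) is $w\le0$. Every feasible flow therefore has
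$$
w=0,\qquad g_{n+1}=g_n\le2^{n+1}.\tag{8}
$$

For $0\le g\le4$ and $0\le w\le1$, let $x(g,w)$ be the block-feasible flow with this value of $w$ and with
$$
g_j=2^jg\ \ (j\le n),\qquad g_j'=g_j'',\qquad g_{n+1}=g_n.
$$
It makes the chain rows and (G) tight. Its excess is $g+w-2$ in (E) and $w$ in (F). In particular $x(2,0)$ is feasible.

Repairing a unit excess in (E) can require moving $2^n$ units on (F). Repairing a unit excess in (F) can require removing one unit from (E). No ratio of the two penalties suits both repairs. In (**ARP**), however, a block can lower its consumption without changing its allocation, so the penalty of (E) does not impede the second repair.

**Theorem 4.1 (Exponential separation)** *For this problem the following hold.*

*(i) Let (**ARP**) use $L=\operatorname{diag}(d)^{-2}$ and $\Lambda_i=s_n^{-2}I$, and start it from any block-feasible flow. Then $\{x^t\}$ converges to a feasible flow $x^\infty$. For $0<\epsilon<1$, we have $\|x^t-x^\infty\|_2\le\epsilon$ whenever $t\ge Cn^3(n+\log\frac1\epsilon)$. Moreover $\tau_{\rm ARP}=O(n^3)$.*

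*(ii) Let (**RP**) or (**AP**) use any fixed penalty. For one of the starts $x(3,0)$ and $x(1,1)$, and all $1\le t\le2^{n/2}/4$, the iterate $x^t$ differs from every feasible flow, on some arc, by at least one eighth of that arc's capacity. Moreover $\tau_{\rm RP},\tau_{\rm AP}\ge2^{n/2-1}$.*

### 4.2 Convergence of the (ARP) splitting

We prove (i). Divide each coupling row by its capacity, so that $d=\mathbf 1$ and $L=I$. This leaves the flow iterates unchanged. For block-feasible $x$, all entries of $D_ix_i$ and of $x/s_n$ now lie in $[0,2]$.

Let $\delta=1/(4(n+1))$. Define a flow $\bar x$ by
$$
w=0,\qquad g_j=2^j\Big(2-\frac{j+1}{n+1}\Big)\ \ (j\le n),\qquad g_j'=g_j''.
$$
It has slack at least $\delta$ in (E) and in every chain row, and $g_n=2^n$. We use three choices of its last variable:

- with $g_{n+1}=2^n$ it is feasible;
- with $g_{n+1}=2^{n+1}$ it has slack $\frac14$ in (F);
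- with $g_{n+1}=0$ it has slack $\frac14$ in (G).

These flows serve as Slater points in an argument of the type used in [16].

Take a state with $r\le\delta/4$, and let $x$ be the result of its block subproblems. We show that $\operatorname{dist}(v)=O(n^{3/2}r)$. By (6), $Dx\le(1+2r)\mathbf 1$, and the entries of $Dx$ on the support of $\mu'$ are at least $1-2r$.

*Multipliers.* Write $\mu'=\mu^*+\mu''$, where $\mu^*$ equals $\min\{\mu'_F,\mu'_G\}$ in rows (F) and (G) and vanishes elsewhere. Every block-feasible flow satisfies
$$
\mu^{*T}(Dx-\mathbf 1)=\mu^*_F\,w/s_n\ge0,\tag{9}
$$
so $\mu^*$ is an optimal multiplier. The vector $\mu''\ge0$ vanishes in (F) or in (G). We can therefore choose $\bar x$ with slack at least $\delta$ on the support of $\mu''$.

By (4),
$$
\sum_i(\mu+\rho_i)^TD_i(\bar x_i-x_i)+s_n^{-2}e^T(\bar x-x)\ge0 .
$$
Since $\|\mu+\rho_i-\mu'\|_2\le2r$ and $\|e\|_2\le s_nr$, it follows that $\mu'^TD(x-\bar x)\le C\sqrt n\,r$. By (9), $\mu^{*T}D(x-\bar x)\ge0$. Hence
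$$
(\delta-2r)\|\mu''\|_1\le\mu''^TD(x-\bar x)\le C\sqrt n\,r .
$$
Together with (6), this gives $\|\mu-\mu^*\|_2=O(n^{3/2}r)$.

*Activities.* Rows (F) and (G) give $w\le4rs_n$ and $|g_{n+1}-g_n|\le2rs_n$. Obtain $\hat x$ from $x$ by setting $w=0$ and $g_{n+1}=g_n$. This changes $x/s_n$ by $O(r)$, and it *raises* no entry of $D_ix_i$ by more than $2r$. It may lower the entry in (E) by much more.

At $\hat x$, rows (F) and (G) are tight, and all other rows have excess at most $2r$. With the feasible choice of $\bar x$, the flow
$$
x^*=(1-2r/\delta)\,\hat x+(2r/\delta)\,\bar x
$$
is therefore feasible. It differs from $\hat x$ by $O(nr)$ in each entry of $x/s_n$ and of $D_ix_i$. Using (5), we obtain
$$
\|y-x^*\|_2/s_n=O(n^{3/2}r),\qquad D_ix_i^*\le d_i+Cnr\,\mathbf 1 .
$$

*Allocations.* Let $d_1^*$ be the projection of $d_1$ on the nonempty box $[D_1x_1^*,\ \mathbf 1-D_2x_2^*]$, and let $d_2^*=\mathbf 1-d_1^*$. Since $d_1+d_2=\mathbf 1$, the last inequality shows that each entry moves by $O(nr)$. Now $(x^*,d_1^*,d_2^*,\mu^*)$ is a fixed point at distance $O(n^{3/2}r)$ from the given state.

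*Conclusion.* A start from a feasible flow is a fixed point. Hence every start from a block-feasible flow has $\operatorname{dist}(v^0)\le R:=C\sqrt n$. For states with $r>\delta/4$ we have $R=O(n^{3/2}r)$. Thus (7) holds with $\kappa=O(n^{3/2})$, and Lemma 3.3 gives $T(\Lambda,R)=O(n^3)$.

The activity part of $v^t$ is $x^t$. By (2),
$$
\|x^t-x^\infty\|_2\le s_n\|v^t-v^\infty\|_\Lambda\le2s_n\operatorname{dist}(v^t).
$$
So $O(n+\log\frac1\epsilon)$ halvings suffice. ∎

### 4.3 Slowness of the (RP) and (AP) splittings

We prove (ii), in the original units. In either splitting, each row has two coordinates of $a$, one for each commodity. Let $\ell_E$ be the smaller of the two penalties in row (E), and define $\ell_F$ likewise.

Suppose that $x^0$ violates only one of these two rows, by an amount $\epsilon$, and satisfies all other rows. Let $\ell$ be the smaller penalty in the violated row. Lowering the corresponding coordinate by $\epsilon$ gives a point of $Z$, so $\|a^0-z^0\|_\Lambda\le\epsilon\sqrt\ell$. The costs are zero, so $0\in\partial\Psi(a^0)$. Lemma 3.1, (2) and (3) then give, for $t\ge1$,
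$$
r(v^0)\le\epsilon\sqrt\ell,\qquad \|a^t-a^0\|_\Lambda\le(t+1)\epsilon\sqrt\ell\le2t\epsilon\sqrt\ell.\tag{10}
$$
Since $Z$ is a product over the rows, $z^0$ agrees with $a^0$ outside the violated row. We take $0<\epsilon\le1$ and $t\le2^{n/2}/4$.

*Case $\ell_F\le2^{-n}\ell_E$.* Start from $x(2-\epsilon,\epsilon)$, which violates only (F). The flow $w$ is a coordinate in row (E). By (10), it changes by at most
$$
2t\epsilon\sqrt{\ell_F/\ell_E}\le\epsilon/2 .
$$
For $\epsilon=1$ it stays at least $\frac12$, on an arc of capacity 2, whereas feasible flows have $w=0$. Also, (3) and (8) give $\operatorname{dist}(v^0)\ge\epsilon\sqrt{\ell_E}\ge2^{n/2}r(v^0)$.

*Case $\ell_E<2^n\ell_F$.* Start from $x(2+\epsilon,0)$, which violates only (E). The flow $g_n+w$ is a coordinate in row (F), and it initially exceeds the bound in (8) by $2^n\epsilon$. By (10), it changes by at most
$$
2t\epsilon\sqrt{\ell_E/\ell_F}\le2^{n-1}\epsilon .
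$$
For $\epsilon=1$ an error of at least $2^{n-1}=s_n/8$ remains. Also, $\operatorname{dist}(v^0)\ge2^n\epsilon\sqrt{\ell_F}\ge2^{n/2}r(v^0)$.

In both cases, halving $\operatorname{dist}(v^0)$ takes at least $2^{n/2-1}$ steps, since no step is longer than $r(v^0)$. As $\epsilon\to0$, both starts approach the fixed point given by $x(2,0)$. The bound therefore holds for every $R>0$. ∎

## 5 Polynomial bounds for the other comparisons

### 5.1 From (AP) to (RP) and (ARP)

Suppose that each column of $D$ has at most one nonzero entry. Given a penalty $\Lambda$ for (**AP**), the matrix $\Gamma=D\Lambda^{-1}D^T$ is positive and diagonal. As noted in [4], this is what gives the coordination step of (**AP**) a closed form. It also supplies penalties for the other two splittings.

**Theorem 5.1 (Quadratic bound)** *Let (**CBA**) have at most one nonzero entry in each column of $D$, and let (**AP**) have finite halving time $T=T(\Lambda,R)$. Give (**RP**) and (**ARP**) the resource penalty $L=\sqrt K\,\Gamma^{-1}$, and give (**ARP**) the activity penalty $\sqrt K\,\Lambda$. Then both have halving time $O(KT^2)$ for the same radius $R$.*

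*Proof.* In this proof $\Lambda$ denotes the penalty of (**AP**). Put $k=K^{1/4}$ and $\kappa=3T$. The matrix $\Gamma^{-1/2}D\Lambda^{-1/2}$ has orthonormal rows. Hence it, and each of its blocks $\Gamma^{-1/2}D_i\Lambda_i^{-1/2}$, has norm at most one.

Take a step of (**RP**) or (**ARP**) with residual $r$. We verify (7) with constant $21k^2\kappa$, and so we may assume that $21k^2\kappa r<R$. Put
$$
y'=x-\Lambda^{-1}D^T\Gamma^{-1}\sum_i\rho_i .
$$
By (6), $Dy'=d-\sigma$, and $(y',D^T\mu')$ is a state of (**AP**). Moreover
$$
\|x-y'\|_\Lambda=\Big\|\sum_i\rho_i\Big\|_{\Gamma^{-1}}\le kr,\qquad\|\mu-\mu'\|_\Gamma\le kr .
$$

By (4), $-q\in\partial h(x)$ for the vector $q$ defined by
$$
q_i-D_i^T\mu'=D_i^T(\mu-\mu')+D_i^TL\rho_i+k^2\Lambda_ie_i .
$$
Each of the three terms, stacked over $i$, has $\Lambda^{-1}$-norm at most $kr$. By Lemma 3.1, the state of (**AP**) has residual at most $4kr$. Since $4k\kappa r<R$, Lemma 3.3(i) and (3) provide a KKT pair with
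$$
\|y'-x^*\|_\Lambda\le4k\kappa r,\qquad\|\mu'-\mu^*\|_\Gamma\le4k\kappa r .
$$
Thus $\|x-x^*\|_\Lambda$ and $\|\mu-\mu^*\|_\Gamma$ are at most $5k\kappa r$.

We now bound the distance from the original state to a fixed point, one part at a time.

- The multiplier part is $\sqrt K\|\mu-\mu^*\|_{L^{-1}}\le5k^2\kappa r$.
- For (**RP**), we have $d_i-D_ix_i^*=D_i(x_i-x_i^*)-\rho_i$. The allocation part is therefore at most $6k^2\kappa r$.
- For (**ARP**), split $\sigma^*=d-Dx^*$ into vectors $\sigma_i^*\ge0$ with $\sum_i|\sigma_i^*-\sigma_i|=|\sigma^*-\sigma|$, and allocate $D_ix_i^*+\sigma_i^*$ to block $i$. Since $\sigma^*-\sigma=D(y'-x^*)$, this adds at most $4k^2\kappa r$ to the preceding bound.
- The activity part of (**ARP**) is $k\|y-x^*\|_\Lambda\le6k^2\kappa r$.

The total is at most $21k^2\kappa r$, and Lemma 3.3(ii) applies. ∎

### 5.2 From (RP) to (AP)

In the opposite direction we must also control the activities that (**RP**) does not penalize. We use two published results.

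- *Robinson [17].* If the graph of a multifunction $P$ is a finite union of polyhedra, there is an $H$ such that, for all sufficiently small $\eta$, every point of $P(\eta)$ lies within $H\|\eta\|_2$ of $P(0)$.
- *Hoffman [9].* The distance from a point to the solution set of a solvable system of linear inequalities is at most a constant times its violation. The constant depends only on the matrix of the system.

**Theorem 5.2 (Converse bound)** *If the problem is (**LQ**) and each row of each $D_i$ has at most one nonzero entry, then $\tau_{\rm AP}=O(\tau_{\rm RP}^2)$.*

*Proof.* Suppose that $\tau_{\rm RP}$ is finite and attained at $L$ and $R$, and let $\kappa=3\tau_{\rm RP}$. Give (**AP**) the penalties $\Lambda_i=D_i^TLD_i+\epsilon I$, which are diagonal. Write $[x]^2=\sum_i\|D_ix_i\|_L^2$, so that $\|x\|_\Lambda^2=[x]^2+\epsilon\|x\|_2^2$. Below, $H$ denotes constants that depend on neither $\epsilon$ nor the state.

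Take a step of (**AP**) with small residual $r$, and put $\nu_i=\mu+LD_ie_i$. By (4),
$$
-D_i^T\nu_i-\epsilon e_i\in\partial h_i(x_i),\qquad\|\epsilon e\|_2\le\sqrt\epsilon\,r .
$$
The graph of $\partial h$ is a finite union of polyhedra. Robinson's theorem gives $(x',\nu')$ within $H\sqrt\epsilon\,r$ of $(x,\nu)$ such that $-D_i^T\nu_i'\in\partial h_i(x_i')$ for all $i$. For small $\epsilon$,
$$
[x'-y]\le2r,\qquad\sum_i\|\nu_i'-\mu\|_{L^{-1}}^2\le4r^2 .
$$

The allocations $D_iy_i$ and the multiplier $\mu$ form a state of (**RP**). By Lemma 3.1 its residual is at most $4r$. If $4\kappa r<R$, there is thus a KKT pair with
$$
[y-x^*]\le4\kappa r,\qquad\|D^T(\mu-\mu^*)\|_{\Lambda^{-1}}\le\sqrt K\|\mu-\mu^*\|_{L^{-1}}\le4\kappa r .
$$
Here we used $D_i\Lambda_i^{-1}D_i^T\preceq L^{-1}$.

The pair $(x',\mu)$ is a KKT pair of the problem in which $D_i^T(\nu_i'-\mu)$ is added to the linear costs and $D(x'-y)$ is added to $d$. These perturbations have norm at most $Hr$. By Robinson's theorem, $x'$ is within $Hr$ of the primal solution set, which is a polyhedron. By Hoffman's bound, we may then replace $x^*$ by a solution with the same vectors $D_ix_i^*$ and with $\|x'-x^*\|_2\le Hr$. For small $\epsilon$,
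$$
\sqrt\epsilon\,\|y-x^*\|_2\le(1+H\epsilon+H\sqrt\epsilon)\,r\le2r .
$$

Fix such an $\epsilon$. We have shown that $\operatorname{dist}(v)\le10\kappa r$ whenever $r$ is at most some $r_0>0$. This is (7) with radius $r_0$ and constant $10\kappa$, and Lemma 3.3(ii) applies. ∎

**Corollary 5.3** *For (**MC**) with linear or convex quadratic costs,*
$$
\tau_{\rm RP}=O(K\tau_{\rm AP}^2),\quad \tau_{\rm ARP}=O(K\tau_{\rm AP}^2),\quad \tau_{\rm AP}=O(\tau_{\rm RP}^2),\quad \tau_{\rm ARP}=O(K\tau_{\rm RP}^4).
$$
*Neither $\tau_{\rm RP}$ nor $\tau_{\rm AP}$ is bounded by a polynomial in $\tau_{\rm ARP}$ and the encoding length of the problem.*

*Proof.* The upper bounds follow from Theorems 5.1 and 5.2. The last assertion follows from Theorem 4.1. ∎

### 5.3 Sharpness of the quadratic bound

Let $K\ge2$, let $m\ge3$ be odd, and choose $\chi\in\{\pm1\}^m$ with $\chi^T\mathbf 1=1$. There are $m$ coupling rows, each of capacity 2. All individual upper bounds are 3.

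- Commodity 1 ships three units over three parallel paths of $m$ arcs each, with flows $1+\zeta$, $1+\omega$ and $1-\zeta-\omega$. The arcs of the first path are shared. One arc of the second path has cost $\frac12\omega^2$.
- Commodity 2 ships one unit between two nodes joined by $m$ shared arcs, oriented forward or backward according to $\chi$. Its flow is $\mathbf 1+\eta$ with $\chi^T\eta=0$.
- Each other commodity ships one unit over $m+1$ parallel arcs, of which $m$ are shared.

Commodities 1 and 2 have cost $-1$ per unit on each shared arc. There are no other costs.

The objective is at least $-2m$. Equality requires $\omega=0$ and $\zeta\mathbf 1+\eta=0$, which gives $\zeta=0$ and $\eta=0$. The other commodities must then avoid the shared arcs. So the solution is unique. Since $\mathbf 1$ and $\chi^\perp$ span $\mathbb R^m$, the multiplier $\mu^*=\mathbf 1$ is unique as well.

All multipliers are positive, and commodities 1 and 2 lie strictly between their bounds. The other commodities have reduced cost 1 on the shared arcs. Near the fixed point, for both (**RP**) and (**AP**), the projection therefore keeps every row tight, and the subproblems leave commodities $3,\dots,K$ at their optimal flows. Both iterations are then linear in the deviations from the optimum.

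(**RP**) eliminates $\omega$ exactly, and is left with a slow oscillation. In (**AP**), the proximal terms on the third path link $\omega$ to this oscillation, and the cost of $\omega$ damps it.

**Theorem 5.4 (Sharpness)** *There is an absolute constant $m_0$ such that, for all $K\ge2$ and all odd $m\ge m_0$, this problem has $\tau_{\rm AP}=\Theta(m)$ and $\tau_{\rm RP}=\Theta(Km^2)$.*

*Proof.* By Theorem 5.1, it suffices to show that $\tau_{\rm RP}\ge Km^2/2$ and $\tau_{\rm AP}=O(m)$. All variables now denote deviations from the optimum.

*The (**RP**) splitting.* The first block sets $\omega=0$. So we are in the setting of Lemma 3.4, with
$$
V=\mathbb R\mathbf 1\times\chi^\perp\times\{0\}\times\dots\times\{0\},\qquad Z=\Big\{(d_i)_i\ \Big|\ \sum_id_i=0\Big\}.
$$
Take $a=(\mathbf 1,\ \chi/m-\mathbf 1,\ 0,\dots,0)\in V$, for which $\|a\|_\Lambda^2\ge\operatorname{tr}L$. Subtracting $\chi/(mK)$ from every block gives a point of $Z$ at squared distance $\operatorname{tr}L/(Km^2)$. The halving time is thus at least $Km^2/2$ for every diagonal $L$.

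*The (**AP**) splitting.* Take $\Lambda_1=\Lambda_2=I$, and $\Lambda_i=KI$ for $i\ge3$. Then $\Gamma=\gamma I$ with $\gamma=3-2/K\in[2,3]$. Let $U$ be the space of flow deviations parametrized by $(\zeta,\omega,\eta)$, and write $\omega(\xi)$ for the $\omega$-coordinate of $\xi\in U$. By (1), $x^{t+1}\in U$ and
$$
\begin{aligned}
\xi^T(y^{t+1}-y^t)&=-(D\xi)^T\mu^{t+1}-\omega(\xi)\,\omega^{t+1}\qquad(\xi\in U),\\
\gamma(\mu^{t+1}-\mu^t)&=Dx^{t+1}.
\end{aligned}\tag{11}
$$
Let $r_t=r(v^t)$. By (1) and (3), the quantities $\|y^{t+1}-y^t\|_\Lambda$, $\|x^{t+1}-y^{t+1}\|_\Lambda$ and $\|Dx^{t+1}\|_2$ are all $O(r_t)$.

Let $\xi_1,\xi_2\in U$ have coordinates $(1,0,\chi/m-\mathbf 1)$ and $(0,1,0)$. Then $D\xi_1=\chi/m$ and $D\xi_2=0$. Their Gram matrix is $mM$, where
$$
M=\begin{pmatrix}3-m^{-2}&1\\1&2\end{pmatrix}.
$$
Every $x\in U$ can be written as $\zeta\xi_1+\omega\xi_2+\varphi$, where $\varphi\in\chi^\perp$ is a deviation of commodity 2. Then $Dx=\zeta\chi/m+\varphi$. Hence $\chi^TDx=\zeta$ and $\|\varphi\|_2\le\|Dx\|_2$.

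Define
$$
X^t=m^{-1/2}\big(\xi_1^Ty^t,\ \xi_2^Ty^t,\ \chi^T\mu^t\big)^T\in\mathbb R^3 .
$$
By the preceding estimates, the first two entries of $X^{t+1}$ equal $\sqrt m\,M(\zeta^{t+1},\omega^{t+1})^T+O(r_t)$. It follows that $\|y^{t+1}\|_\Lambda=O(\|X^{t+1}\|_2+r_t)$. Testing (11) with the deviations of commodity 2 shows that the component of $\mu^{t+1}$ in $\chi^\perp$ is $O(r_t)$. Consequently
$$
\|v^{t+1}\|_\Lambda=O\big(\|X^{t+1}\|_2+r_t\big).\tag{12}
$$

Now test (11) with $\xi_1$ and $\xi_2$, and multiply its second line by $\chi^T$. This gives
$$
\Big(I+\frac1mSN\Big)X^{t+1}=X^t+O(r_t/m),\tag{13}
$$
where
$$
S=\begin{pmatrix}0&0&1/\gamma\\0&1&0\\-1/\gamma&0&0\end{pmatrix},\qquad N=\begin{pmatrix}M^{-1}&0\\0&\gamma\end{pmatrix}.
$$

We claim that every eigenvalue $\lambda$ of $SN$ has positive real part. Since $S$ is invertible, $\lambda\ne0$. Choose $q\ne0$ with $Sq=\lambda N^{-1}q$. Then
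$$
(\operatorname{Re}\lambda)\,q^*N^{-1}q=|q_2|^2.
$$
If $q_2=0$, the second row of the eigenvalue equation gives $q_1=0$, and the third then gives $q_3=0$. This proves the claim.

The claim holds on the whole compact parameter set $m^{-2}\in[0,\frac19]$, $\gamma\in[2,3]$. The solution $P$ of $(SN)^TP+P\,SN=I$ is therefore uniformly bounded and uniformly positive definite. It satisfies
$$
\|(I+SN/m)X\|_P^2\ge(1+c/m)\|X\|_P^2 .
$$

By (2), $\sum_{j<t}r_j\le\sqrt t\,\|v^0\|_\Lambda$ and $r_{t-1}\le\|v^0\|_\Lambda/\sqrt t$. Also $\|X^0\|_2=O(\|v^0\|_\Lambda)$. Iterating (13) and using (12), we obtain
$$
\|v^t\|_\Lambda\le C\Big(\exp(-ct/m)+\frac{\sqrt t}{m}+\frac1{\sqrt t}\Big)\|v^0\|_\Lambda .
$$
Take $t$ to be a large constant multiple of $m$, so that the first term contributes at most $\frac14$. For $m\ge m_0$, the other two together contribute at most $\frac14$. ∎

## 6 Extensions

### 6.1 Varying penalties

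The algorithms of [4] may change the penalty between iterations while keeping $(z^t,p^t)$. Let $\theta_t\ge1$ be the least number with $\theta_t^{-1}\Lambda^t\preceq\Lambda^{t+1}\preceq\theta_t\Lambda^t$.

**Theorem 6.1 (Limited variation)** *Run (**RP**) or (**AP**) on the problem of section 4 from $x(3,0)$ and from $x(1,1)$, with the same initial penalty. Allow any updates, adaptive or not, with $\prod_t\theta_t\le W$ in each run. Then one of the runs has the error stated in Theorem 4.1(ii) for all $1\le t\le2^{n/2}/(4W)$.*

*Proof.* Fix a state, and let $s=a-z$ be its step under a penalty $\Lambda$. Let $\Lambda'$ be within a factor $\theta$ of $\Lambda$. Apply Lemma 3.1 for $\Lambda'$, with $a'=a$ and $q=p+\Lambda s$. Then $\alpha=s$ and $\beta=\Lambda'^{-1}\Lambda s$. Comparing entries gives
$$
\|\alpha\pm\beta\|_{\Lambda'}\le(\theta^{1/2}\pm\theta^{-1/2})\|s\|_\Lambda .
$$
So the change of penalty multiplies the residual by at most $\theta^{1/2}$.

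By (2), every residual is then at most $W^{1/2}$ times the first. Measuring the steps in $\|\cdot\|_{\Lambda^0}$ costs another factor $W^{1/2}$. Thus the second estimate in (10) holds for $\Lambda^0$ with $Wt$ in place of $t$, and the two cases of section 4.3 apply. ∎

### 6.2 General coupling matrices

The hypotheses on $D$ in Theorems 5.1 and 5.2 cannot be dropped.

**Theorem 6.2 (Unbounded gaps)** *Let $0<\epsilon\le\frac12$. There is a linear problem with two blocks for each of the following.*

*(i) Each row of each $D_i$ has one nonzero entry, $\tau_{\rm AP}=1$, and $\tau_{\rm RP}\ge1/(2\epsilon^2)$.*

*(ii) Each column of $D$ has one nonzero entry, $\tau_{\rm RP}\le2$, and $\tau_{\rm AP}\ge1/(2\epsilon^2)$.*

*Proof.* All variables are scalars in $[0,2]$. In both examples the KKT pair is unique, $\mu^*=\mathbf 1$, and the iterations are locally linear, as in section 5.3.

(i) Take blocks $x_1$ and $x_2$, with coupling rows
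$$
x_1+x_2\le2,\qquad x_1+(1-\epsilon)x_2\le2-\epsilon.
$$
Maximize the sum of the two left-hand sides. The solution is $(1,1)$. For (**AP**), locally $V=\mathbb R^2$ and $Z=\{0\}$, so $\Phi=0$. For (**RP**), the vector $a=((1,1),(-1,\epsilon-1))$ lies in $V$. Lowering its second entry by $\epsilon$ gives a point of $Z$, and Lemma 3.4 applies for every diagonal penalty.

(ii) Take a block $(x_1,x_2)$ with constraint $(1-\epsilon)x_1+x_2=2-\epsilon$, and a block $x_3$. Maximize $x_1+x_2$ subject to the coupling row $x_1+x_2+x_3\le2$. The solution is $(1,1,0)$. For (**RP**), $V$ and $Z$ are lines in the plane at angle $\pi/4$, so each step contracts by $2^{-1/2}$. For (**AP**), the vector $a=(1,\epsilon-1,0)$ lies in $V$. Lowering its first entry by $\epsilon$ gives a point of $Z$, and Lemma 3.4 applies again. ∎

## Conclusions

On multicommodity problems with linear or convex quadratic costs, and with optimal fixed diagonal penalties, the local halving times of (**RP**) and (**AP**) are polynomially related. The largest possible halving time of (**RP**), given that of (**AP**), has order $K\tau_{\rm AP}^2$. The (**ARP**) splitting is never more than polynomially slower than either, and it can be exponentially faster than both.

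These results count iterations rather than computing time, and they take the worst case over starting points. The exponential lower bound does not cover a penalty tuned to the individual start, or updates of unrestricted variation. We leave the comparison in those two settings open.
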